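\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\allowdisplaybreaks

\title{Implicit bias of SGD in $L_2$-regularized linear DNNs:\\
Collapse to rank zero and one-way jumps at larger learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Jacot studied SGD with ridge $\lambda$ on linear networks of depth $L\ge3$ trained for matrix completion. For learning rates $\eta$ of order $\lambda^{4L+O(1)}$, they showed that SGD reaches a set of approximate rank $r$, for every $r\ge1$, and never leaves it. We show that the descent does not stop at rank one. If two observed entries lie in different rows and different columns, SGD converges almost surely to the zero network. This requires only $\eta\lesssim\lambda^{L-1}$ and takes expected time $\exp(O(\eta^{-1}\lambda^{-2}))$, and neither exponent of $\lambda$ can be improved. We also prove that the jumps are one-way as soon as $\eta\lesssim\lambda^{5(L+1)/4}$. For $\eta\lesssim\lambda^{(3L+1)/2}$, the excess singular values moreover decay exponentially after a jump, whatever the order of the samples.
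\end{abstract}

\section{Introduction}

Weight decay pushes a Deep Linear Network (DLN) $A_\theta=W_L\cdots W_1$ towards low rank \cite{dai}. When $L\ge3$ it also creates local minima of several ranks, so the outcome of training depends on the algorithm.

Wang and Jacot \cite{wj} proved that Stochastic Gradient Descent (SGD) moves between these ranks in one direction only. For matrix completion they built sets $B_r$ of parameters of approximate rank at most $r$, which SGD cannot leave and which it reaches almost surely if $r\ge1$. Their theorem raises three questions:
\begin{enumerate}
\item Where does the descent end? The theorem places every stationary distribution in $B_1$, but does not identify it.
\item How small must the learning rate be? The rate given in \cite{wj} is $\eta\sim\lambda^{4L-1+(L+1)/(L-2)}$. The authors expect that the dependence on depth can be improved, since deeper networks jump sooner in their experiments.
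\item Do the excess singular values vanish after a jump, or do they only stay small?
\end{enumerate}

\subsection{Contributions}

We show that the descent ends at the origin (Theorem \ref{thm:zero}). The only exceptions are problems whose observed entries are all nonzero and lie in a single row or column. The exponent of the learning rate, the order of the logarithm of the collapse time, and the list of exceptions are all optimal (Theorem \ref{thm:sharp}).

We also construct new sets $B_r$ that are invariant at much larger learning rates. Under a somewhat stronger condition, they contract onto networks of rank at most $r$ (Theorem \ref{thm:jump}). The table lists exponents $\kappa$ for which $\eta\lesssim\lambda^\kappa$ suffices.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $L=3$ & $L=4$ & $L=10$ & large $L$\\
\midrule
One-way jumps, \cite{wj} & $15$ & $17.5$ & $40.375$ & $4L+O(1)$\\
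One-way jumps, this paper & $5$ & $5$ & $12.125$ & $\frac54L+O(1)$\\
Decay of the excess singular values & $5$ & $5$ & $14$ & $\frac32L+O(1)$\\
Collapse to zero (optimal) & $2$ & $3$ & $9$ & $L-1$\\
\bottomrule
\end{tabular}
\end{center}

None of our conditions on $\eta$ involves the widths or the size of the matrix. From a starting point of bounded norm, we also gain a factor $L$ in the exponent of the jump probability, and an example attains the resulting constant.

\subsection{Related Works}

The closest work is \cite{wj}. We take two ideas from it: weight decay keeps SGD bounded and nearly balanced, and a long run of samples from $r$ columns lowers the rank. Comparing a product of nearly balanced layers with a power of one layer goes back to \cite{arora}. Our instability example extends the $2\times2$ problem of Razin and Cohen \cite{razin}.

The origin is known to be a local minimum when $L\ge3$ \cite{ziyin-exact}, and weight decay is known to keep the noise of SGD from vanishing at nonzero networks \cite{xu}. Strong enough noise can make invariant sets and saddles attractive \cite{chen,ziyin-saddle}. The collapse proved here is global, and it occurs however small $\eta$ and $\lambda$ are.

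Other low-rank effects of SGD include rank deficiency in a diffusion model of two-layer linear networks \cite{varre}, and approximate rank bounds of order $1/(\eta\lambda)$ for general architectures \cite{galanti}. Convergence to the critical set of a DLN is proved in \cite{nguegnang} by stochastic approximation. Large deviation theory describes hitting times for a fixed loss as $\eta\to0$ \cite{azizian}, whereas we need the dependence on $\lambda$. Jumps from low to high rank are reported numerically in \cite{ersoy}, at learning rates outside the range of Theorem \ref{thm:jump}.

\section{Setup}

Let $L\ge3$ and $\theta=(W_1,\dots,W_L)$, where $W_\ell$ has size $w_\ell\times w_{\ell-1}$, $w_0=d_{in}$, $w_L=d_{out}$, and $w_\ell\ge d:=\min\{d_{in},d_{out}\}$. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, so $\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2$. Singular values $s_1\ge s_2\ge\cdots$ are padded with zeros. Set
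\[
X_\ell=W_\ell W_\ell^T,\quad Y_\ell=W_{\ell+1}^TW_{\ell+1},\quad D_\ell=X_\ell-Y_\ell,\quad
n(\theta)=\max_{\ell}\|W_\ell\|_F^2,\quad \Delta(\theta)=\max_{\ell<L}\|D_\ell\|.
\]

\subsection{Matrix Completion}

A set $I$ of $N$ entries of a matrix $A^*$ is observed, and the loss is
\[
\mathcal L_\lambda(\theta)=C(A_\theta)+\frac\lambda2\|\theta\|^2,\qquad
C(A)=\frac1{2N}\sum_{(i,j)\in I}(A_{ij}-A^*_{ij})^2 .
\]
We assume that $|A^*_{ij}|\le1$ on $I$ and that $0<\lambda\le1$. This loses no generality: dividing $A^*$ by a large $M$ and each layer by $M^{1/L}$ replaces $(\eta,\lambda)$ by $(\eta M^{2-2/L},\lambda M^{2/L-2})$.

\subsection{Representation Cost}

Parameters with $\Delta(\theta)=0$ are \emph{balanced}. All their layers have singular values $s_i(A_\theta)^{1/L}$, and we call the rank of $A_\theta$ their rank. Critical points of $\mathcal L_\lambda$ are balanced \cite[Appendix A]{wj}. Every matrix has a balanced factorization, and by \cite{dai},
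\begin{equation}\label{eq:cost}
\mathcal L_\lambda(\theta)\ge C_\lambda(A_\theta),\qquad C_\lambda(A):=C(A)+\frac{\lambda L}2\sum_is_i(A)^{2/L},
\end{equation}
with equality when $\theta$ is balanced.

\subsection{Stochastic Gradient Descent}

Put $\rho=1-\eta\lambda$, $F_\ell=W_\ell\cdots W_1$ and $E_\ell=W_L\cdots W_{\ell+1}$, where empty products are identities. The step $\theta\mapsto\theta'$ with output gradient $G$ is
\begin{equation}\label{eq:step}
W_\ell'=\rho W_\ell-\eta\Gamma_\ell,\qquad \Gamma_\ell=E_\ell^TGF_{\ell-1}^T .
\end{equation}
At each time, SGD draws $(i,j)$ uniformly from $I$, independently of the past, and uses $G=(A_{\theta,ij}-A^*_{ij})\be_i\be_j^T$.

We call a step \emph{admissible} if
\begin{equation}\label{eq:adm}
\|G\|_F^2\le2\langle G,A_\theta\rangle+1 .
\end{equation}
Suppose that $G=\nabla c(A_\theta)$, where $c\ge0$ is convex, has a $1$-Lipschitz gradient, and satisfies $c(0)\le\frac12$. Then the step is admissible, because $\|G\|_F^2\le2c(A_\theta)\le2c(0)+2\langle G,A_\theta\rangle$. This covers single entries, mini-batches and the full cost $C$. After scaling the loss, it also covers least squares and cross-entropy on bounded data.

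\section{Main Results}

We first treat the jumps between ranks, then the final collapse, and then the optimality of the bounds.

\subsection{One-way Jumps at Larger Learning Rates}

Define
\begin{equation}\label{eq:const}
m=\Big\lceil\frac L2\Big\rceil,\qquad S=\sqrt{\frac2\lambda},\qquad
\alpha=\Big(\frac\lambda{16L}\Big)^{\frac2{L-2}},\qquad
\omega=\frac{\sqrt\alpha}{L^2}\Big(\frac{\sqrt\alpha}{S}\Big)^{m-2}.
\end{equation}
We choose a tolerance $\delta$ for the imbalance and a learning rate $\eta$ such that
\begin{equation}\label{eq:rate}
0<\delta\le\frac{\omega\sqrt\alpha}4,\qquad 0<\eta\le\frac{\lambda\delta}{10S^{2L-2}} .
\end{equation}
In particular $\delta\le\alpha/(4L^2)$. The distance to rank $r$ is measured at the middle layer, by
\[
H=\frac{X_m+Y_m}2+\frac{D_m^2}\delta,\qquad \psi_r(\theta)=s_{r+1}(H),\qquad V_r(\theta)=\psi_r(\theta)\,e^{\lambda n(\theta)/L}.
\]
Our sets are
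\[
B=\Big\{\theta:\ \frac{\Delta(\theta)}\delta+\frac{\lambda n(\theta)}2\le1\Big\},\qquad
B_r=\{\theta\in B:\ V_r(\theta)\le\alpha\},
\]
so that $B_0\subset B_1\subset\cdots\subset B$. Like the sets of \cite{wj}, they consist of bounded, nearly balanced networks of approximately low rank, and they sort the critical points by rank.

\begin{proposition}\label{prop:sets}
For $\theta\in B$ and every $\ell$, we have $|s_{r+1}(W_\ell)^2-\psi_r(\theta)|\le L\delta$. A critical point of $\mathcal L_\lambda$ belongs to $B_r$ if and only if its rank is at most $r$, and it then lies in the interior of $B_r$.
\end{proposition}

\begin{proof}
On $B$, both $X_m$ and $Y_m$ are within $\frac32\delta$ of $H$, and $\|X_\ell-Y_\ell\|\le\delta$. Weyl's inequality gives the first claim, since $m+\frac12\le L$.

At a critical point, $\lambda W_\ell=-\Gamma_\ell$ with $G=\nabla C(A_\theta)$. Hence $\lambda\|W_\ell\|_F^2=-\langle G,A_\theta\rangle$, and \eqref{eq:adm} gives $\lambda n(\theta)\le\frac12$ and $\|G\|_F\le1$. By balancedness $\psi_r=s_{r+1}(W_1)^2$, so a critical point of rank at most $r$ is interior to $B_r$. If $u$ is a unit eigenvector of $X_1$ with eigenvalue $s^2>0$, then
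\[
\lambda s=\|\lambda W_1^Tu\|=\|G^TE_1u\|\le s^{L-1}.
\]
Thus $s^2>\alpha$, which excludes the critical points of higher rank.
\end{proof}

\begin{theorem}\label{thm:jump}
Assume \eqref{eq:rate} and let $r\ge0$.
\begin{enumerate}
\item Every admissible step maps $B$ into $B$ and $B_r$ into $B_r$.
\item If $\delta\le\omega^2$ and $\theta_0\in B_r$, then along any sequence of admissible steps,
\[
V_r(\theta_t)\le e^{-\eta\lambda t}V_r(\theta_0),\qquad
s_{r+1}(A_{\theta_t})\le\sqrt{2\alpha}\,S^{L-1}e^{-\eta\lambda t/2}.
\]
\item If $\eta\,n(\theta_0)^{L-1}\le\frac14$, then SGD enters $B$ within $2+\frac1{\eta\lambda}\log\frac{5\max\{n(\theta_0),1/\lambda\}}\delta$ steps. If $1\le r\le d$, $\theta_t\in B$, and $\sigma\ge1$ bounds $\|W_1\|$ and $\|W_L\|$ at time $t$, then
\begin{equation}\label{eq:T}
\PP(\theta_{t+T}\in B_r\mid\theta_t)\ge\Big(\frac rd\Big)^T,\qquad
T=\Big\lceil\frac1{(L-2)\eta\lambda}\log\frac{120L\sigma^{L-2}}\lambda\Big\rceil .
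\end{equation}
In particular, SGD reaches $B_r$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:jump}. It rests on three choices. Working at the middle layer makes the largest error term quadratic in the imbalance. The term $D_m^2/\delta$ forces the imbalance to be small in the directions where the weights are small, which is what allows $\psi_r$ to decay all the way to zero. Finally, a step with a large residual lowers the norm, and the factor $e^{\lambda n/L}$ uses this to offset any growth of $\psi_r$.

With the largest $\delta$ allowed in parts 1 and 2, condition \eqref{eq:rate} reads $\eta\le c_L\lambda^{\kappa}$, where $c_L>0$ depends only on $L$ and, respectively,
\[
\kappa=L-1+\frac{mL}{2(L-2)}\le\frac{5(L+1)}4,\qquad
\kappa=L-1+\frac{(m-1)L}{L-2}\le\frac{3L+1}2 .
\]
For bounded $\sigma$ we have $T\sim\frac{\log(1/\lambda)}{(L-2)\eta\lambda}$ as $\lambda\searrow0$, which decreases with depth. With the rates of \cite{wj}, the corresponding time in their Theorem B.2 is asymptotically at least $L$ times as large.

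\begin{remark}\label{rem:depth}
The exponent $\kappa$ grows with $L$ only because the layers may have norm of order $\lambda^{-1/2}$. One can replace $S$ in \eqref{eq:const} and \eqref{eq:rate} by $R^{1/L}$, for any $R\ge1$. The proofs of parts 1 and 2 then apply for as long as $\max_\ell\|W_\ell\|^L\le R$. With $\delta=\omega^2$, it suffices that $\eta\le\lambda^3/(2560L^6R^3)$.
\end{remark}

\subsection{Collapse to Rank Zero}

The bound \eqref{eq:T} says nothing for $r=0$, and repeating one nonzero entry can sustain a network of rank one forever. Rank zero is reached all the same. Define the collapse time
\[
\tau=\inf\{t:\ n(\theta_t)\le\alpha\}.
\]

\begin{theorem}\label{thm:zero}
Suppose that two observed entries lie in different rows and different columns, or that some observed entry is zero. If
\[
\eta\le\frac1{3L}\Big(\frac\lambda2\Big)^{L-1}\qquad\text{and}\qquad \eta\,n(\theta_0)^{L-1}\le\frac14,
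\]
then SGD satisfies $\theta_t\to0$ almost surely. More precisely, $\tau$ is almost surely finite and $n(\theta_{\tau+t})\le\alpha e^{-\eta\lambda t}$ for all $t\ge0$. If $n(\theta_0)\le2/\lambda$, then
\[
\PP(\tau\le T_0)\ge N^{-T_0},\qquad \EE\tau\le T_0N^{T_0},\qquad T_0=\Big\lceil\frac{K_L}{\eta\lambda^2}\Big\rceil,
\]
where $K_L$ depends only on $L$.
\end{theorem}

The proof, in Appendix \ref{app:zero}, uses two runs of samples. The first repeats one entry until the weights attached to the row and column of a second entry are of size $e^{-K/\lambda}$. The second run repeats that second entry. Its gradient is then so small that weight decay erases the network before the entry can be learned.

It follows that the Dirac mass at $0$ is the only stationary distribution on the set $\{\eta\,n^{L-1}\le\frac14\}$. Every nonzero minimum is transient, including the global ones.

\subsection{Optimality of the Bounds}

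\begin{theorem}\label{thm:sharp}
Fix $L\ge3$.
\begin{enumerate}
\item \emph{Learning rate.} For every $0\le\kappa<L-1$ there is a matrix completion problem with the following property, for all small $\lambda$ and all $\eta\in[\lambda^\kappa,1]$. The loss has a local minimum $\hat\theta$ of rank one, and rotating its input and output spaces gives a point $\theta_0$ from which $\|\theta_t\|\to\infty$ with positive probability.
\item \emph{Collapse time.} Fix a problem whose observed entries are all nonzero. There is $c>0$ such that the following holds for all small $\lambda$, under \eqref{eq:rate}. If $\theta_0\in B$ is balanced, has rank one, and satisfies $A_{\theta_0,ij}/A^*_{ij}\ge\frac12$ on $I$, then
\[
\PP(\tau\le t)\le Nt\,e^{-c/(\eta\lambda^2)}\qquad\text{for all }t.
\]
If $I$ lies in one row or one column, there is such a $\theta_0$ for which $\tau=\infty$ whatever the samples.
\item \emph{Jump time.} Let $r\ge1$, let all widths equal $d=r+1$, observe the diagonal of the identity matrix, and start with every layer equal to the identity. As $\lambda\searrow0$ under \eqref{eq:rate}, the entrance time $\tau_r$ of $B_r$ satisfies
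\[
\log\EE\tau_r=(1+o(1))\,T\log(d/r),
\]
where $T$ is given by \eqref{eq:T} with $\sigma=1$.
\end{enumerate}
\end{theorem}

In part 1, $\theta_0$ is balanced and its layers have the same singular values as those of $\hat\theta$. So with an exponent below $L-1$, Theorem \ref{thm:zero} fails on every ball around the origin that contains the local minima. Likewise, no bounded set defined through norms, imbalances and singular values can then be invariant and contain all minima of rank one.

Part 2 applies to the best rank-one minimum whenever the observed entries are nonzero and have a completion of rank one, since its residuals are $O(\sqrt\lambda)$. An example is the problem $\left(\begin{smallmatrix}1&*\\ \epsilon&1\end{smallmatrix}\right)$ used in the experiments of \cite{wj}. There, SGD started in $B$ reaches $B_1$ in expected time $\exp(O(\eta^{-1}\lambda^{-1}\log\frac1\lambda))$, while the collapse from the rank-one minimum takes expected time $\exp(\Theta(\eta^{-1}\lambda^{-2}))$.

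\section{Conclusion}

At a small constant learning rate, SGD with weight decay does not settle at any positive rank, except on problems confined to one row or column. For this collapse we have determined the optimal exponent of the learning rate and the worst-case order of the logarithm of the waiting time.

For the invariance of the sets $B_r$, the optimal exponent lies between $L-1$ and $\frac54(L+1)$, and we have not closed this gap. Our invariance and contraction results hold for any order of the samples. The results on reaching a lower rank require sampling with replacement, as in \cite{wj}.

\newpage
\appendix

\noindent The appendix has four parts:
\begin{itemize}
\item Section \ref{app:prelim} bounds the norms and the products of the layers.
\item Section \ref{app:jump} proves Theorem \ref{thm:jump}.
\item Section \ref{app:zero} proves Theorem \ref{thm:zero}.
\item Section \ref{app:sharp} proves Theorem \ref{thm:sharp}.
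\end{itemize}
A prime marks the value of a quantity after one step, and $g=\|G\|_F$.

\section{Preliminaries of Proofs}\label{app:prelim}

\subsection{Bounded Weights}

\begin{lemma}\label{lem:norm}
If $\eta\lambda\le\frac14$ and $\eta\max_\ell\|W_\ell\|^{2L-2}\le\frac14$, then an admissible step satisfies
\begin{equation}\label{eq:norm}
n'\le\rho n+\eta-\tfrac12\eta g^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $2\langle\Gamma_\ell,W_\ell\rangle=2\langle G,A_\theta\rangle\ge g^2-1$ and $\eta\|\Gamma_\ell\|_F^2\le g^2/4$. Therefore
\[
\|W_\ell'\|_F^2\le\rho^2\|W_\ell\|_F^2+\rho\eta(1-g^2)+\tfrac14\eta g^2,
\]
and $\frac34\le\rho\le1$.
\end{proof}

Under the hypotheses of Theorem \ref{thm:jump} or Theorem \ref{thm:zero}, the set $\{n\le2/\lambda\}$ is thus invariant. If $\eta\,n(\theta_0)^{L-1}\le\frac14$, induction also gives
\begin{equation}\label{eq:enter}
n(\theta_t)\le\max\{n(\theta_0),1/\lambda\},\qquad n(\theta_t)\le1/\lambda+\rho^tn(\theta_0).
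\end{equation}

\subsection{Facts in Linear Algebra}

\begin{lemma}\label{lem:power}
Let $X,Z$ be positive semidefinite with $\|X\|\le S^2$. Let $\mathcal V$ be a $Z$-invariant subspace on which $\|Zv\|\le S^2\|v\|$ and $\|(X-Z)v\|\le\varepsilon\|v\|$. Then for every integer $k\ge2$ and every $v\in\mathcal V$,
\[
\|X^{k/2}v\|\le\|Z^{k/2}v\|+\tfrac k2\,\varepsilon S^{k-2}\|v\| .
\]
\end{lemma}

\begin{proof}
Let $\|v\|=1$. The identity $X^j-Z^j=\sum_{i=0}^{j-1}X^{j-1-i}(X-Z)Z^i$ gives $\|(X^j-Z^j)v\|\le j\varepsilon S^{2j-2}$. This settles the case $k=2j$.

For $k=2j+1$, it gives $\|X^{k/2}v\|\le\|X^{1/2}Z^jv\|+j\varepsilon S^{k-2}$. Since $\|Z^jv\|^2=\langle Z^{k/2}v,Z^{k/2-1}v\rangle\le S^{k-2}\|Z^{k/2}v\|$, we also have
\[
\|X^{1/2}Z^jv\|^2\le\|Z^{k/2}v\|^2+\varepsilon\|Z^jv\|^2\le\big(\|Z^{k/2}v\|+\tfrac12\varepsilon S^{k-2}\big)^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:product}
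Suppose that $\max_\ell\|W_\ell\|\le S$ and $\Delta(\theta)\le\delta\le S^2$. For $2\le k\le L$ and every unit vector $u$,
\[
\|F_k^Tu\|\le\|X_k^{k/2}u\|+\tfrac{k^2}4S^{k-2}\min\{\delta,\sqrt\delta\,\|W_k^Tu\|\}.
\]
\end{lemma}

\begin{proof}
For $k=2$, the relation $X_1=Y_1+D_1$ gives $\|F_2^Tu\|^2\le\|X_2u\|^2+\delta\|W_2^Tu\|^2$. Both bounds follow, since $\|W_2^Tu\|^2\le\|X_2u\|$.

Assume the claim for $k$ and put $v=W_{k+1}^Tu$. The induction hypothesis, followed by Lemma \ref{lem:power} on the whole space, gives
\[
\|F_{k+1}^Tu\|=\|F_k^Tv\|\le\|Y_k^{k/2}v\|+\big(\tfrac{k^2}4+\tfrac k2\big)\delta S^{k-2}\|v\|.
\]
Finally, $\|Y_k^{k/2}v\|=\|X_{k+1}^{(k+1)/2}u\|$ and $\delta\|v\|\le S\min\{\delta,\sqrt\delta\|v\|\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:jump}}\label{app:jump}

Consider an admissible step from a point with $n\le2/\lambda$. The one-step estimates below use the value of $S$ only through $S\ge1$ and $\max_\ell\|W_\ell\|\le S$, which justifies Remark \ref{rem:depth}.

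Lemma \ref{lem:norm} applies by \eqref{eq:rate}. Since $n'\ge0$, it gives $\eta\lambda g^2\le4$. Hence
\begin{equation}\label{eq:q}
q:=\frac{\eta^2g^2S^{2L-2}}\delta\le\frac{\eta\lambda g^2}{10}\le1 .
\end{equation}

\subsection{Approximate Balance}

Let $Q_\ell=E_\ell^TGF_\ell^T=\Gamma_\ell W_\ell^T=W_{\ell+1}^T\Gamma_{\ell+1}$. Expanding \eqref{eq:step} gives
\begin{equation}\label{eq:gram}
\begin{aligned}
X_\ell'&=\rho^2X_\ell-\rho\eta(Q_\ell+Q_\ell^T)+\eta^2\Gamma_\ell\Gamma_\ell^T,\\
Y_\ell'&=\rho^2Y_\ell-\rho\eta(Q_\ell+Q_\ell^T)+\eta^2\Gamma_{\ell+1}^T\Gamma_{\ell+1}.
\end{aligned}
\end{equation}
The norm of a difference of two positive semidefinite matrices is at most the larger of their norms. Thus $\Delta'\le\rho\Delta+\delta q$. By \eqref{eq:norm} and \eqref{eq:q}, the function $U=\Delta/\delta+\lambda n/2$ satisfies
\begin{equation}\label{eq:U}
U'-\tfrac12\le\rho\,(U-\tfrac12).
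\end{equation}
So $B=\{U\le1\}$ is invariant.

\subsection{Contraction towards Rank $r$}

Put $\phi=0$ if $\delta\le\omega^2$, and $\phi=\delta^2/\omega^2$ otherwise. In both cases $\phi\le\alpha/16$.

\begin{proposition}\label{prop:contract}
An admissible step from $B_r$ satisfies $V_r'\le e^{-\eta\lambda}\max\{V_r,2\phi\}$.
\end{proposition}

\begin{proof}
We may assume that $r<w_m$, since otherwise $V_r$ vanishes identically. Let $s^2=\max\{\psi_r,\phi\}\le\alpha$ and $\mu=\min\{\delta,\sqrt\delta s\}$. The choice of $\phi$ ensures that $\mu\le\omega s$.

Let $\mathcal V$ be spanned by orthonormal eigenvectors of $H$ for its $w_m-r$ smallest eigenvalues. Every unit vector $u\in\mathcal V$ satisfies $u^THu\le s^2$. Therefore
\begin{equation}\label{eq:tail}
\|W_m^Tu\|^2+\|W_{m+1}u\|^2\le2s^2,\qquad \|D_mu\|\le\mu .
\end{equation}

\emph{First-order term.} Since $X_m-H=D_m/2-D_m^2/\delta$, we have $\|(X_m-H)u\|\le\frac32\mu$. The same bound holds for $Y_m$. Apply Lemma \ref{lem:product}, and then Lemma \ref{lem:power} with $Z=H$:
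\[
\|F_m^Tu\|\le s^m+\Big(\frac{3m}4+\frac{\sqrt2\,m^2}4\Big)\mu S^{m-2}
\le s^m+L^2\omega sS^{m-2}\le2s\,\alpha^{(m-1)/2}.
\]
By \eqref{eq:const}, $L^2\omega S^{k-2}\le\alpha^{(k-1)/2}$ for every $2\le k\le m$. So the same argument, applied to the transposed network with $k=L-m$, gives
\[
\|E_mu\|\le2s\,\alpha^{(L-m-1)/2}.
\]
When $L-m=1$, this follows directly from \eqref{eq:tail}. Multiplying the two bounds,
\[
|u^TQ_mu|\le4gs^2\alpha^{(L-2)/2}=\frac{\lambda gs^2}{4L}.
\]

\emph{Second-order terms.} We have $\|\Gamma_\ell\|\le gS^{L-1}$ for all $\ell$, and
\[
\|\Gamma_m^Tu\|\le gS^{L-2}\|W_{m+1}u\|,\qquad \|\Gamma_{m+1}u\|\le gS^{L-2}\|W_m^Tu\| .
\]
Write $P=(X_m+Y_m)/2$, and note that $\sqrt\delta/S\le1/(2L)$. Equations \eqref{eq:gram} and \eqref{eq:tail} give
\begin{align*}
u^TP'u&\le\rho^2u^TPu+\frac{\eta\lambda g}{2L}s^2+\eta^2g^2S^{2L-4}s^2
\le\rho^2u^TPu+\Big(\frac{\eta\lambda g}{2L}+\frac q{12L}\Big)s^2,\\
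\frac{\|D_m'u\|}{\sqrt\delta}&\le\rho^2\frac{\|D_mu\|}{\sqrt\delta}+\frac{2\eta^2g^2S^{2L-3}}{\sqrt\delta}s
\le\rho\frac{\|D_mu\|}{\sqrt\delta}+\frac qLs .
\end{align*}
As $\|D_mu\|\le\sqrt\delta s$ and $q/L\le\frac13$, the second line implies
\[
\frac{\|D_m'u\|^2}\delta\le\rho^2\frac{\|D_mu\|^2}\delta+\frac{7q}{3L}s^2 .
\]

\emph{Conclusion.} Add these estimates, and use \eqref{eq:q}, $2g\le1+g^2$ and $\rho^2\le1-\frac74\eta\lambda$:
\[
u^TH'u\le s^2\Big(\rho^2+\frac{\eta\lambda g}{2L}+\frac{\eta\lambda g^2}{4L}\Big)
\le s^2\exp\Big(\eta\lambda\Big[-\frac74+\frac1{4L}+\frac{g^2}{2L}\Big]\Big).
\]
Since $\mathcal V$ has codimension $r$, the Courant--Fischer formula gives the same bound for $\psi_r'$. By \eqref{eq:norm},
\[
e^{\lambda n'/L}\le e^{\lambda n/L}\exp\Big(\eta\lambda\Big[\frac1L-\frac{g^2}{2L}\Big]\Big).
\]
The terms in $g^2$ cancel in the product, and $-\frac74+\frac5{4L}\le-1$. So $V_r'\le e^{-\eta\lambda}s^2e^{\lambda n/L}$. The claim follows from $e^{\lambda n/L}\le e^{2/3}<2$.
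\end{proof}

Since $2\phi\le\alpha$, this proves part 1. If $\delta\le\omega^2$, then $\phi=0$ and $V_r$ contracts by $e^{-\eta\lambda}$ at each step. Part 2 follows, because $s_{r+1}(A_\theta)\le S^{L-1}s_{r+1}(W_m)$ and $X_m\preceq2H$.

\subsection{Reaching Rank $r$}

By \eqref{eq:enter}, we have $n\le2/\lambda$ after $\lceil(\eta\lambda)^{-1}\log\max\{\lambda n(\theta_0),1\}\rceil$ steps. At that time $\Delta\le2/\lambda$, so $U-\frac12\le5/(2\lambda\delta)$. By \eqref{eq:U}, a further $\lceil(\eta\lambda)^{-1}\log(5/(\lambda\delta))\rceil$ steps bring SGD into $B$.

Now let $\theta_t\in B$. After transposing if necessary, $d=d_{in}$. Following \cite{wj}, take the $r$ columns with the most observed entries. With probability at least $(r/d)^T$, the next $T$ samples all come from these columns. The other columns of $W_1$ are then multiplied by $\rho^T$. Since $16e^2\le120$, at time $t+T$ we have
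\[
s_{r+1}(W_1)\le\rho^T\sigma\le\Big(\frac\lambda{120L}\Big)^{\frac1{L-2}}\le e^{-2/L}\sqrt\alpha .
\]
Proposition \ref{prop:sets} and the inequality $e^{-2/L}\le1-1/L$ give
\[
V_r\le e^{2/L}\big(e^{-4/L}\alpha+L\delta\big)\le\Big(e^{-2/L}+\frac1{2L}\Big)\alpha\le\alpha .
\]
This proves \eqref{eq:T}. The choice $\sigma=S$ is valid throughout $B$, so the Markov property shows that $B_r$ is reached almost surely. \qed

\section{Proof of Theorem \ref{thm:zero}}\label{app:zero}

If $n\le\alpha$, then $g\le2$, and
\[
\sqrt{n'}\le\big(\rho+2\eta\alpha^{(L-2)/2}\big)\sqrt n\le\big(1-\tfrac12\eta\lambda\big)\sqrt n .
\]
This gives the decay after time $\tau$.

By \eqref{eq:enter}, SGD enters the invariant convex set $\Theta=\{n\le S^2\}$ after a deterministic number of steps. We construct, for each $\theta_0\in\Theta$, a sequence of at most $T_0$ samples that leads to $n\le\alpha$. That sequence has probability at least $N^{-T_0}$. The Markov property then gives $\PP(\tau>kT_0)\le(1-N^{-T_0})^k$, and all the remaining claims follow.

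If some observed entry is zero, we repeat it. Then $\langle G,A_\theta\rangle=g^2$, so
\[
n'\le\rho^2n-2\rho\eta g^2+\tfrac14\eta g^2\le\rho^2n,
\]
and $\lceil(2\eta\lambda)^{-1}\log(S^2/\alpha)\rceil$ steps suffice.

Otherwise, choose observed entries $(i,j)$ and $(i',j')$ with $i\ne i'$ and $j\ne j'$. Put $T_1=\lceil K/(\eta\lambda^2)\rceil$, where $K\ge4L$ depends only on $L$ and is fixed below.

\subsection{The First Run}

\begin{lemma}\label{lem:first}
If $\theta_0\in\Theta$ and only $(i,j)$ is sampled, there is a time $t_1\in[T_1,2T_1)$ at which $\|W_\ell\|_F\le4$ for all $\ell$.
\end{lemma}

\begin{proof}
These steps are gradient descent on $f=\frac12\zeta^2+\frac\lambda2\|\theta\|^2$, where $\zeta=A_{\theta,ij}-A^*_{ij}$. On $\Theta$ we have
\[
|\zeta|\le2S^L,\qquad \|\nabla\zeta\|^2\le LS^{2L-2},\qquad \|\nabla^2\zeta\|\le(L-1)S^{L-2}.
\]
Hence $\|\nabla^2f\|\le3LS^{2L-2}\le1/\eta$, and each step lowers $f$ by at least $\frac\eta2\|\nabla f\|^2$.

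Summing \eqref{eq:norm} gives $\frac\eta2\sum_{t<T_1}\zeta_t^2\le2/\lambda+\eta T_1\le3\eta T_1$. So at some time before $T_1$ we have $\zeta^2\le6$, and thus $f\le3+L\le2L$. By monotonicity, $f(\theta_{T_1})\le2L$. There is therefore a time $t_1\in[T_1,2T_1)$ with
\[
\|\nabla f\|^2\le\frac{4L}{\eta T_1}\le\lambda^2 .
\]

At that time, put $a_\ell=F_\ell\be_j$, $b_\ell=E_\ell^T\be_i$, $\gamma=-\zeta/\lambda$ and $\nu_\ell=\|W_\ell\|_F$. The gradient bound implies that
\[
W_\ell=\gamma\,b_\ell a_{\ell-1}^T+R_\ell,\qquad \|R_\ell\|_F\le1 .
\]
Taking the inner product with $W_\ell$ gives $|\nu_\ell^2-\gamma A_{\theta,ij}|\le\nu_\ell$. Thus $\nu_\ell^2-\nu_\ell\le\nu_k^2+\nu_k$, and so $\nu_\ell\le\nu_k+1$, for all $k,\ell$.

Suppose that some $\nu_\ell$ exceeds $4$. Then all of them exceed $3$, and $\gamma A_{\theta,ij}>0$. This means that $A_{\theta,ij}(A_{\theta,ij}-A^*_{ij})<0$, so $|A_{\theta,ij}|<1$. On the other hand, $|\gamma|\|b_\ell\|\|a_{\ell-1}\|\ge\nu_\ell-1>2$ for every $\ell$. Hence
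\[
\|a_\ell\|\ge\frac{|b_\ell^TW_\ell a_{\ell-1}|}{\|b_\ell\|}\ge\big(|\gamma|\|b_\ell\|\|a_{\ell-1}\|-1\big)\|a_{\ell-1}\|\ge\|a_{\ell-1}\| .
\]
For $\ell=L$ the fraction equals $|A_{\theta,ij}|$. So $|A_{\theta,ij}|\ge\|a_0\|=1$, a contradiction.
\end{proof}

\subsection{The Second Run}

Let $z=\|W_1\be_{j'}\|+\|W_L^T\be_{i'}\|$. Each step of the first run multiplies $z$ by $\rho$. We restart the clock at $t_1$, so that $z_0\le2Se^{-K/\lambda}$, and from now on we sample only $(i',j')$.

We claim that $\|W_\ell(t)\|_F\le5\rho^t$ for all $\ell$ and $t$. This holds at $t=0$ by Lemma \ref{lem:first}. Suppose that it holds up to time $t$, and put $K_1=2\cdot5^{L-2}(1+5^L)$.

At each time $k\le t$, the residual is at most $1+5^L$ in absolute value. Each $\Gamma_\ell$ is a product of the residual, of $L-2$ layers, and of $W_L^T\be_{i'}$ or $(W_1\be_{j'})^T$, possibly with a unit vector. The first of these two vectors occurs in $\Gamma_1$ and the second in $\Gamma_L$. Write $\tilde z_k=\rho^{-k}z_k$. Using $\rho\ge\frac12$ and $L\ge3$, we obtain
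\begin{align*}
\tilde z_{k+1}&\le(1+K_1\eta\rho^k)\,\tilde z_k,\\
\rho^{-(k+1)}\|W_\ell(k+1)\|_F&\le\rho^{-k}\|W_\ell(k)\|_F+K_1\eta\rho^k\tilde z_k .
\end{align*}
Since $\sum_{k\ge0}\eta\rho^k=1/\lambda$, the first line gives $\tilde z_k\le e^{K_1/\lambda}z_0$. The second then gives
\[
\rho^{-(t+1)}\|W_\ell(t+1)\|_F\le4+2\sqrt2\,K_1\lambda^{-3/2}e^{-(K-K_1)/\lambda}.
\]
We fix $K$ so large that the right side is at most $5$ for all $\lambda\in(0,1]$. This proves the claim.

Thus $n\le\alpha$ after $\lceil(2\eta\lambda)^{-1}\log(25/\alpha)\rceil$ steps of the second run. The two runs together take at most $K_L/(\eta\lambda^2)$ steps, for a suitable $K_L$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

In this section, constants may depend on $L$ and on the problem, but not on $\lambda$, $\delta$ or $\eta$.

A balanced network of rank one has the form
\begin{equation}\label{eq:one}
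W_1=u_1y^T,\qquad W_\ell=h\,u_\ell u_{\ell-1}^T\quad(1<\ell<L),\qquad W_L=xu_{L-1}^T,
\end{equation}
with unit vectors $u_\ell$ and $\|x\|=\|y\|=h>0$. Its entries are $A_{ij}=h^{L-2}x_iy_j$. SGD preserves the form \eqref{eq:one}, though not the equality of the norms. When $(i,j)$ is sampled, each of the three coordinates $v\in\{h,x_i,y_j\}$ becomes
\begin{equation}\label{eq:scalar}
v'=\rho v+\eta(A^*_{ij}-A_{ij})\frac{A_{ij}}v,
\end{equation}
where $A_{ij}/v$ denotes the product of the other $L-1$ factors. The remaining coordinates are multiplied by $\rho$.

We also use the Chernoff bound, with a union bound over entries and starting times. Let $\beta<1/N$, and consider the windows of $p$ consecutive steps that start at a time in $\{1,\dots,t\}$. The probability that some entry is sampled at most $\beta p$ times in one of these windows is at most
\begin{equation}\label{eq:chernoff}
Nt\exp\big(-p\,\mathrm{KL}(\beta\,\|\,1/N)\big),
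\end{equation}
where $\mathrm{KL}$ is the relative entropy between Bernoulli laws.

\subsection{The Learning Rate}

Choose $d$ with $(L-1)(d-1)/(L+d-1)>\kappa$. In a $d\times d$ matrix, observe $A^*_{ii}=1$ for $i\le d$ and $A^*_{i+1,i}=0$ for $i<d$.

\emph{A local minimum of large norm.} Let $\hat A$ minimize the coercive function $C_\lambda$ over matrices of rank at most one. As in \cite{wj}, it is a local minimum among all matrices. Indeed, let $A$ be close to $\hat A$, let $A_1$ be its best rank-one approximation, and let $K$ be a local Lipschitz constant of $C$. Then
\[
C_\lambda(A)-C_\lambda(A_1)\ge\sum_{i\ge2}\Big(\frac{\lambda L}2s_i(A)^{2/L}-Ks_i(A)\Big)\ge0 .
\]
By \eqref{eq:cost}, a balanced factorization $\hat\theta$ of $\hat A$ is a local minimum of $\mathcal L_\lambda$.

Put $\varepsilon=\lambda^{L/(2(L+d-1))}$. The rank-one matrix $(\varepsilon^{i-j})_{ij}$ has norm at most $d\varepsilon^{1-d}$, so its cost $C_\lambda$ is $O(\varepsilon^2)$. Hence $\hat A_{ii}=1+O(\varepsilon)$ and $\hat A_{i+1,i}=O(\varepsilon)$. Since $\hat A$ has rank one,
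\[
\hat A_{1d}\prod_{i<d}\hat A_{i+1,i}=\prod_{i\le d}\hat A_{ii}.
\]
Thus $|\hat A_{1d}|\ge c\varepsilon^{1-d}$ for small $\lambda$. The common norm $\hat h$ of the layers therefore satisfies $\hat h^2\ge c'\lambda^{-(d-1)/(L+d-1)}$. By the choice of $d$, we have $\lambda^\kappa\hat h^{2L-2}\to\infty$.

\emph{Divergence.} Rotate $x$ and $y$ so that all their coordinates equal $\hat h/\sqrt d$, and call the result $\theta_0$. Let $b=\hat h/(4\sqrt d)$. For small $\lambda$ we have $b^L\ge2$, $\eta b^{2L-2}\ge10$ and $2^{1/N}\rho>1$.

Suppose that $h$ and all coordinates of $x$ and $y$ have absolute value at least $b$. Then $A_{ij}(A_{ij}-A^*_{ij})\ge A_{ij}^2/2$ and $|A_{ij}/v|\ge b^{L-1}$. So \eqref{eq:scalar} gives $|v'|\ge4|v|$ for the three sampled coordinates.

Consider the event that, for every $t$, each entry occurs at least $t/(2N)-1$ times among the first $t$ samples. It has positive probability: prescribe a long cyclic initial segment, and apply the law of large numbers to the rest. On this event, induction shows that every coordinate at time $t$ has absolute value at least
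\[
4b\,\rho^t\,4^{t/(2N)-1}=b\,(2^{1/N}\rho)^t .
\]
This tends to infinity, which proves part 1.

\subsection{The Collapse Time}

Write $\theta_0$ in the form \eqref{eq:one}. After changing the signs of rows and columns in both the network and $A^*$, we may assume that $x,y\ge0$. The hypothesis then gives $a:=\min_IA^*_{ij}>0$. The trajectory stays in $B$, so $\|x\|^2$ and $\|y\|^2$ stay within $\delta$ of $h^2$. By \eqref{eq:scalar}, every coordinate stays nonnegative and satisfies
\begin{equation}\label{eq:half}
v'\ge(\rho-\eta S^{2L-2})v\ge v/2 .
\end{equation}

Put $h_*=\frac18(a/2)^{1/L}$ and $c_0=\frac12ah_*^{L-2}$. Take $\lambda$ so small that $\delta\le\alpha<h_*^2$. Initially $h^L=\|A_{\theta_0}\|\ge a/2$, so $h\ge8h_*$. Whenever $h\le4h_*$, we have $\|x\|,\|y\|\le8h_*$, so all entries of $A_\theta$ are at most $a/2$.

For an observed entry $(i,j)$ and $z=x_i+y_j$, equation \eqref{eq:scalar} gives the following.
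\begin{itemize}
\item[$(*)$] Suppose that $h\ge h_*$ and that all entries of $A_\theta$ in row $i$ and column $j$ are at most $a/2$. Then $z'\ge\rho z$. If $(i,j)$ is sampled, then $z'\ge\rho(1+c_0\eta)z$.
\end{itemize}
Suppose that $\tau\le t$, and let $t_2\le\tau$ be the first time at which $h<h_*$.

\emph{Some $z$ must first become exponentially small.} Let $t_1-1$ be the last time before $t_2$ at which $h>4h_*$. Then $h(t_1)\ge2h_*$ by \eqref{eq:half}, and $h'\ge\rho h$ on $[t_1,t_2)$. Hence $t_2-t_1\ge p_1:=\lceil1/(2\eta\lambda)\rceil$.

Some entry $(i,j)$ is sampled at least $p_1/N$ times in the $p_1$ steps that start at $t_1$. Property $(*)$ applies to all these steps. Since $z\le2S$ at all times and $\rho^{p_1}\ge\frac14$,
\begin{equation}\label{eq:small}
z(t_1)\le2S\rho^{-p_1}(1+c_0\eta)^{-p_1/N}\le8S\,e^{-c_0/(4N\lambda)} .
\end{equation}

\emph{This requires a long window with few samples of $(i,j)$.} Put $z_*=aS^{1-L}/4$ and $c_1=c_0/(8N)$. We have $z(0)\ge2z_*$, because $A_{\theta_0,ij}\ge a/2$. For small $\lambda$, \eqref{eq:small} gives $z(t_1)\le\frac12z_*e^{-c_1/\lambda}$.

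Let $t_0-1$ be the last time before $t_1$ at which $z>z_*$. Then $z(t_0)\ge z_*/2$ by \eqref{eq:half}. On $[t_0,t_1]$, the entries in row $i$ and column $j$ are at most $S^{L-1}z_*=a/4$, so $(*)$ applies again. It gives $\rho^{t_1-t_0}\le e^{-c_1/\lambda}$. As $\rho\ge e^{-2\eta\lambda}$,
\[
t_1-t_0\ge p:=\Big\lceil\frac{c_1}{2\eta\lambda^2}\Big\rceil .
\]
If $(i,j)$ is sampled $k$ times in the $p$ steps that start at $t_0$, then $(*)$ gives $\rho^p(1+c_0\eta)^k\le2$. Thus $k=O(\lambda p)$, and $k\le p/(2N)$ for small $\lambda$. The bound on $\PP(\tau\le t)$ now follows from \eqref{eq:chernoff}.

\emph{A single row or column.} Suppose that $I$ lies in row $i$. Let $\theta_0$ be a balanced factorization of the matrix that equals $A^*$ on $I$ and zero elsewhere. It belongs to $B$ for small $\lambda$. The vector $x$ stays supported on coordinate $i$. If $\tau$ were finite, we would have $z(t_1)\ge\|x(t_1)\|\ge h_*$, which contradicts \eqref{eq:small}. So $\tau=\infty$. A single column is handled by transposition. This proves part 2.

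\subsection{The Jump Time}

All layers remain equal to one matrix $\mathrm{diag}(v_1,\dots,v_d)$. When $(i,i)$ is sampled,
\[
v_i'=\rho v_i+\eta v_i^{L-1}(1-v_i^L),
\]
and the other coordinates are multiplied by $\rho$. Since $\eta L\le1$, each $v_i$ stays in $(0,1]$. For small $\lambda$, \eqref{eq:T} therefore applies at all times with $\sigma=1$. This gives $\EE\tau_r\le T(d/r)^T$.

For the lower bound, fix $\varepsilon\in(0,1)$ and put $b=\lambda^{(1-\varepsilon)/(L-2)}>\sqrt\alpha$. By the time SGD enters $B_r$, some $v_i$ has fallen below $b$. Let $t_0-1$ be the last time before its first such fall at which $v_i>\frac12$. Then $v_i(t_0)\ge\frac14$. As $v_i'\ge\rho v_i$, this coordinate stays in $[b,\frac12]$ for the next
\[
p=\Big\lfloor\frac{\log(1/(4b))}{\log(1/\rho)}\Big\rfloor=(1-\varepsilon+o(1))\,T
\]
steps. If $(i,i)$ is sampled $k$ times during these steps, then $\rho^p(1+\frac12\eta\lambda^{1-\varepsilon})^k\le2$. Hence $k=O(\lambda^\varepsilon p)$.

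Here $N=d=r+1$, so $\mathrm{KL}(\beta\,\|\,1/N)\to\log(d/r)$ as $\beta\to0$. By \eqref{eq:chernoff},
\[
\PP(\tau_r\le t)\le d\,t\,(r/d)^{(1-\varepsilon+o(1))T},
\]
uniformly in $t$. Take the largest $t$ for which the right side is at most $\frac12$. This gives $\log\EE\tau_r\ge(1-\varepsilon+o(1))T\log(d/r)$. Since $\varepsilon$ is arbitrary, part 3 follows. \qed

\end{document}
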